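# Polynomial Network Size Cannot Replace Budget Warm-up in Adversarial Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training often stalls at a constant prediction when it starts at the full perturbation budget, yet succeeds when the budget is raised gradually. Existing explanations concern linear models or deep narrow networks. They leave open whether a larger or better designed network could do without the warm-up. We show that, for small steps and a small initial readout, no smooth network of polynomial size can. On a Gaussian distribution with $M$ patches in dimension $d$, fixed-budget training of all layers collapses for every smooth network of size up to $d^{c\log M/\log\log M}$. With inverse-polynomial weight decay the collapse is permanent. Under the same hyperparameters, a linear warm-up trains a single attention head to vanishing robust test error, at radii up to a constant fraction of the largest possible one. The exponent in the size bound is optimal up to a constant factor.

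## 1. Introduction

Adversarial training (Madry et al., 2018) is the standard method for learning robust classifiers. It has a well-known failure mode: the loss stays at its chance value and the network returns essentially the same output on every input. The usual remedy is a *budget warm-up*, in which the attack radius grows from zero to its target (Shaeiri et al., 2020; Liu et al., 2020). A linear warm-up is part of the training recipe for robust Vision Transformers (ViTs) of Debenedetti et al. (2023).

The need for this remedy has not been explained. Shaeiri et al. (2020) asked whether the failure is one of optimization or of feasibility, and why a solution reachable through smaller budgets cannot be reached from random initialization. Their experiments point to optimization, and changing the architecture did not help. Liu et al. (2020) proved collapse for linear models, where the constant classifier is globally optimal, and noted that their theorem does not apply to nonlinear networks. To our knowledge, it has remained open whether warm-up can be necessary regardless of the architecture.

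Our starting point is the study of benign overfitting in a two-layer ViT by Zhang et al. (2026). They control an adaptive adversary through a *time-independent reference perturbation*. They also argue that moderate perturbations cancel the updates that separate signal from noise, so that attention stays at its initialization. We turn these two ideas into an architecture-free argument. A single reference perturbation of the noise patches cancels the signal in all low-order moments, and this freezes the features of any network that is not very large. Our contributions are as follows.

1. We prove that fixed-budget adversarial training collapses for every smooth network up to a quasi-polynomial size (Theorem 4.2).
2. We prove that a linear warm-up trains one softmax attention head on the same data, with query and readout updated jointly against an exact adversary (Theorem 4.3). The collapse is therefore a failure of optimization.
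3. We show that the exponent of the size bound is tight up to a constant factor (Theorem 4.4).

## 2. Related Work

**Collapse and Warm-up.** Kumano et al. (2023) show that deep narrow networks without shortcuts lose trainability under adversarial training. They use a surrogate loss and assume that the weights remain Gaussian. Mousavi-Hosseini et al. (2025) prove that standard feature learning followed by robust readout training learns multi-index models. They observe experimentally that adversarial training of all layers from scratch can miss the hidden directions.

**Convergence of Adversarial Training.** Gao et al. (2019) and Zhang et al. (2020) prove that sufficiently wide networks fit a training set robustly. Our lower bound concerns the complementary case of a sample that is large compared with the network. Our data and attention models are variants of those used for clean training by Oymak et al. (2023) and Barnfield et al. (2025).

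**Moment Matching.** The Legendre correction and the Hermite calculation in Appendix A follow Diakonikolas et al. (2017). We add that the correction can be realized by moving each patch very little. Bubeck et al. (2019) used moment matching to construct tasks on which robust learning is hard for all statistical query algorithms. Our task, in contrast, is easy to learn robustly. Comparison with a target-independent trajectory is a familiar device in lower bounds for clean training (Shamir, 2018; Abbe et al., 2022).

## 3. Problem Setup

**Notations.** All norms are Euclidean or Frobenius. We write $L=\log M$, $\varepsilon=M^{-1/2}$ and $\sigma(z)=1/(1+e^{-z})$. The letters $c,C$ denote positive absolute constants. Asymptotic notation refers to $M\to\infty$ and is uniform in the other parameters.

**Definition 3.1 (Data Generation Model).** Let $(u_+,u_-)$ be a uniformly random orthonormal pair in $\mathbb R^d$, drawn once. A sample $(X,y)\sim\mathcal D$ has a uniform label $y\in\{\pm1\}$ and patches
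$$x_i=\xi_i+s_i\,\mu\,u_y,\qquad i=1,\dots,M,$$
where the $\xi_i\sim\mathcal N(0,I_d)$ and $s_i\sim\mathrm{Bernoulli}(\varepsilon)$ are independent. Patches with $s_i=1$ are *signal patches*. The law of pure noise $(\xi_1,\dots,\xi_M)$ is denoted by $\mathcal D_0$.

**Robust Loss.** Let $\ell(z)=\log(1+e^{-z})$ and $B(X,\tau)=\{\widetilde X:\|\tilde x_i-x_i\|\le\tau\text{ for all }i\}$. The robust test loss at the target budget $\tau$ is
$$\mathcal L^{\rm rob}(f)=\mathbb E_{\mathcal D}\max_{\widetilde X\in B(X,\tau)}\ell\big(yf(\widetilde X)\big).$$
The robust test error is the probability that some $\widetilde X\in B(X,\tau)$ has $yf(\widetilde X)\le0$. It is at most $\mathcal L^{\rm rob}(f)/\log2$.

**Networks.** A network is a function $f(X;w,\theta)=\langle w,\Phi_\theta(X)\rangle$ with readout $w$ and backbone parameters $\theta$. We assume that $\Phi$ and its first two derivatives in $\theta$ are continuous in $(\theta,X)$.

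**Definition 3.2 (Size).** A network initialized at $\theta_0$ has *size at most $K$* if $\|\theta_0\|\le K$ and the function
$$G(X)=\sup\big\{\|\nabla_\theta^j\Phi_\theta(\widetilde X)\|:\ j\in\{0,1,2\},\ \|\theta\|\le\|\theta_0\|+1,\ \widetilde X\in B(X,\tau)\big\}$$
satisfies $\mathbb E\,G^2\le K^2$ under $\mathcal D_0$, and under $\mathcal D$ for every pair $(u_+,u_-)$.

Multilayer perceptrons, residual networks, convolutional networks and ViTs have size polynomial in $d$ if their depth is fixed and their width and initial weights are polynomial. This follows from the chain rule for affine maps, products, softmax, GELU, tanh and layer normalization with a positive stabilizer. Our positive result uses the **one-head model**
$$f(X;w,\theta)=\sum_{i=1}^M\alpha_i\langle w,x_i\rangle,\qquad \alpha_i=\frac{e^{\langle\theta,x_i\rangle}}{\sum_j e^{\langle\theta,x_j\rangle}}. \tag{1}$$

**Adversarial Training.** Let $\widehat{\mathbb E}$ denote the average over $N$ independent samples. For $N=\infty$ it denotes $\mathbb E_{\mathcal D}$. The network and its initialization are independent of $(u_+,u_-)$ and of the sample.

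> **Algorithm 1.** The inputs are a step size $\eta$, a weight decay $\lambda\in[0,1]$ and budgets $\tau_t\le\tau$. For $t=0,\dots,T-1$:
> 1. For each sample choose $\widetilde X^t\in\arg\max_{\widetilde X\in B(X,\tau_t)}\ell(yf(\widetilde X;w_t,\theta_t))$.
> 2. Set $(w_{t+1},\theta_{t+1})=(1-\eta\lambda)(w_t,\theta_t)-\eta\,\widehat{\mathbb E}\,\nabla_{w,\theta}\,\ell(yf(\widetilde X^t;w_t,\theta_t))$.

We write $f_t=f(\cdot\,;w_t,\theta_t)$. Ties in step 1 are broken by a measurable, possibly randomized rule. For model (1), a rule is *isotropic* if it commutes in law with orthogonal maps applied to $w$, $\theta$ and all patches, and is unchanged by $(w,y)\mapsto(-w,-y)$. Conjugating any rule by a uniformly random such symmetry makes it isotropic.

## 4. Main Results

**Condition 4.1.** Suppose that:

1. $M$ exceeds a sufficiently large absolute constant, and $d\ge M^3$.
2. The signal strength satisfies $(\log M)^2\le\mu\le M^{1/100}$.
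3. The target budget satisfies $M^{-1/4}\le\tau\le\mu/200$.

Define
$$k=\Big\lfloor\frac{\log M}{5\log(20\mu)}\Big\rfloor\ \ge 19 .$$
The main example is $\mu=(\log M)^2$, for which $k=\Theta(\log M/\log\log M)$.

**Theorem 4.2 (Collapse without Warm-up).** *Under Condition 4.1, let $8\le K\le d^{k/160}$ and take any network of size at most $K$. Suppose that*
$$\|w_0\|\le K^{-11},\qquad \eta\le K^{-26},\qquad K^{32}\le N\le\infty,\qquad \min\{\eta T,1/\lambda\}\le K,$$
*and that $\tau_t\ge M^{-1/4}$ for all $t$. With probability at least $1-2/K$, the following hold for every tie-breaking rule and all $t\le T$:*

1. *The readout stays small: $\|w_t\|\le K^{-10}$.*
2. *The backbone only decays: $\|\theta_t-(1-\eta\lambda)^t\theta_0\|\le K^{-7}$.*
3. *The clean and robust losses of $f_t$, in training and in test, are within $K^{-8}$ of $\log 2$.*

*If $\lambda\ge1/K$, one may take $T=\infty$.*

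**Theorem 4.3 (Robust Learning with Warm-up).** *Under Condition 4.1, train model (1) with $\eta\le M^{-5}$, $\lambda\le M^{-8}$ and*
$$\tau_t=\tau\min\{1,t/T_w\},\qquad T_w=\lceil 2M^3/(\eta\mu^2)\rceil .$$
*Consider two cases.*

**Case 1.** *$N=\infty$, $w_0=\theta_0=0$, and ties are broken isotropically.*

**Case 2.** *Ties are broken arbitrarily, $N\ge R$, and $\eta,\|w_0\|,\|\theta_0\|\le 1/R$. Here $R=e^{M^{10}}d^{C_0}$ for an absolute constant $C_0$.*

*In Case 1, and with probability at least $1-1/d$ in Case 2, every $t\in[T_w,2T_w]$ satisfies $\mathcal L^{\rm rob}(f_t)\le2M^{-1/5}$. In particular, the robust test error is at most $3M^{-1/5}$.*

**The role of the schedule.** The two theorems apply to runs that differ only in the budgets $\tau_t$. Let $\mu=(\log M)^2$ and $K=d^C$ for any fixed $C\ge3$, and let $M$ be large. Take $N=\infty$, $w_0=0$, $\eta=K^{-26}$ and $\lambda=1/K$. At a fixed budget, every network of size $d^C$ collapses forever. With warm-up, one head learns in $\mathrm{poly}(d)$ steps. For a separation with polynomially many samples, take $M=\lfloor(\log d)^{1/10}\rfloor$, $C\ge C_0+1$ and $N=K^{32}$.

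**The range of budgets.** If $\tau\ge\mu/\sqrt2$, the adversary can replace $\mu u_y$ by $\mu(u_++u_-)/2$ in every signal patch. Every classifier then has robust error at least $1/2$. So warm-up reaches the optimal radius up to a constant factor, while fixed-budget training already fails at radius $M^{-1/4}$.

**Comparison with prior work.** In Liu et al. (2020), collapse occurs because the model class contains nothing better than a constant. In Kumano et al. (2023), width or shortcuts repair it. In Zhang et al. (2026), the attention of one particular model freezes, and the remaining linear model is still reported to learn. Theorem 4.2 holds even when the class contains a nearly perfect robust classifier, and no polynomial increase in width or number of heads repairs it. It concerns the actual iterates under the exact robust loss.

The next result shows that the exponent $k$ has the right order.

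**Theorem 4.4.** *Under Condition 4.1, suppose that $\tau\le\sqrt\mu$. There is a network of size $K=d^{O(k)}$ for which Algorithm 1 with $\tau_t\equiv\tau$, $w_0=0$, $\lambda=0$, $N=\infty$, $\eta=K^{-26}$ and $T=K^{27}$ attains $\min_{t<T}\mathcal L^{\rm rob}(f_t)\le1/M$.*

**Scope.** Theorem 4.2 controls the logits and the loss. It makes no claim about the sign of the vanishing logit. It does not cover large steps, large initial readouts, adaptive optimizers or nonsmooth activations. The sample bound in Case 2 of Theorem 4.3 is polynomial in $d$ but not in $M$. We have not optimized the exponents.

## 5. Proof Sketch

This section states the key lemmas. Complete proofs are in the appendices.

### 5.1 A Time-Independent Reference Attack

The coordinate $\langle u_y,x_i\rangle$ has law $\nu=(1-\varepsilon)\mathcal N(0,1)+\varepsilon\mathcal N(\mu,1)$. Noise patches greatly outnumber signal patches, so small movements of the former can offset many moments of the latter.

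**Lemma 5.1.** *There is a map $\chi:\mathbb R\to\mathbb R$ with $|\chi(z)-z|\le M^{-1/4}$ that sends $\nu$ to a law $\tilde\nu$ with the same first $k$ moments as $\mathcal N(0,1)$.*

Using the map constructed in Appendix A.1, define $X^{\rm ref}\in B(X,M^{-1/4})$ by
$$x_i^{\rm ref}=x_i+\big(\chi(\langle u_y,x_i\rangle)-\langle u_y,x_i\rangle\big)u_y .$$

**Lemma 5.2.** *Let $\Psi$ be a fixed vector-valued function with $\mathbb E_{\mathcal D_0}\|\Psi(X)\|^2\le K^2$ and with $\mathbb E_{\mathcal D}\|\Psi(X^{\rm ref})\|^2\le K^2$ for every $(u_+,u_-)$. Averaging over $(u_+,u_-)$ and the sample,*
$$\mathbb E\,\big\|\widehat{\mathbb E}\,y\Psi(X^{\rm ref})\big\|\le K\big(d^{-k/10}+N^{-1/2}\big).$$

### 5.2 Effect of the Reference Attack on Training

Algorithm 1 need not ever use $X^{\rm ref}$, and its gradients may well reveal $u_\pm$. However, its own attack is at least as strong, and this controls the radial part of the readout gradient. Put $\Gamma(\theta)=\widehat{\mathbb E}\,y\Phi_\theta(X^{\rm ref})$.

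**Lemma 5.3.** *If $\tau_t\ge M^{-1/4}$, the averaged readout gradient $g_t$ in Algorithm 1 satisfies $\langle g_t,w_t\rangle\ge-\frac12\langle w_t,\Gamma(\theta_t)\rangle$.*

By Lemma 5.2, both $\Gamma$ and its derivative are negligible along the path of pure weight decay. A readout of norm $W$ moves the backbone off this path by $\mathrm{poly}(K)\,W$. This creates a correlation of only $\mathrm{poly}(K)\,W^2$, which is too weak to enlarge a small readout.

### 5.3 Attention under a Growing Budget

Let $m=\mu/\sqrt2$, $a=(u_++u_-)/\sqrt2$ and $b=(u_+-u_-)/\sqrt2$. In Case 1, symmetry keeps the iterates in the form $w=(V/m)b$, $\theta=(P/m)a$. For an attacked input, set
$$\tilde z_i=\frac{\langle a,\tilde x_i\rangle}{m},\qquad \tilde\zeta_i=\frac{y\langle b,\tilde x_i\rangle}{m},\qquad Z=\sum_i\alpha_i\tilde\zeta_i,\qquad Q=\mathrm{Cov}_\alpha(\tilde z,\tilde\zeta),$$
where $\alpha=\mathrm{softmax}(P\tilde z)$. The margin is $yf=VZ$. The drifts of $V$ and $P$ are governed by
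$$A_V=\mathbb E[\sigma(-VZ)Z],\qquad A_P=\mathbb E[\sigma(-VZ)Q],$$
evaluated at an optimal attack of radius $rm$. The relevant state variable is
$$\Lambda=P(1-2r)-L/2 .$$
It approximates the worst-case log-odds of the attention mass on the signal patches.

**Lemma 5.4.** *Let $0\le V\le5L$, $P\ge0$ and $0\le r\le0.008$. In each of the following cases, $0<A_V\le2$ and $|A_P|\le2$.*

- *(a) If $\Lambda\ge2$, then $A_V\ge ce^{-1.01V}$ and $A_V,|A_P|\le2e^{-0.85V}$.*
- *(b) If $|\Lambda|\le2$ and $V>0$, then $A_V\ge ce^{-1.01V}$ and $A_P\ge A_V/11$. If also $\Lambda\le-1$, then $A_P\ge ce^{-0.27V}$.*
- *(c) If $\Lambda\le0$ and $r\le1/M$, then $A_V\ge c\varepsilon e^{-V}$ and $A_P\ge A_V/11$.*

Part (c) lets attention find the signal while the budget is still tiny. Afterwards, the gap between the exponents $0.85$ and $0.27$ creates a barrier. The readout essentially stops growing by $V\approx4L$. Whenever the growing budget pushes $\Lambda$ below $-1$, the query gradient is then large enough to outrun the schedule.

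## 6. Conclusion

We have shown that a budget warm-up can achieve what no polynomial amount of network size achieves. Before any feature is learned, a very weak adversary can hide the signal from every smooth network of polynomial size. Once attention has found the signal, it keeps pace with an adversary whose radius grows to a constant fraction of the signal strength. Whether large steps or adaptive optimizers can substitute for warm-up remains open.

## A. Collapse without Warm-up

### A.1 Proof of Lemma 5.1

Let $g\sim\mathcal N(0,1)$ and let $p_j$ be the Legendre polynomials. Define
$$\psi(z)=\mathbf 1_{[-1,1]}(z)\sum_{j=0}^k\big(j+\tfrac12\big)\big(\mathbb E\,p_j(\mu+g)-\mathbb E\,p_j(g)\big)p_j(z).$$
By orthogonality, $\int\psi q=\mathbb E\,q(\mu+g)-\mathbb E\,q(g)$ for every polynomial $q$ of degree at most $k$. Hence $\tilde\nu=\nu-\varepsilon\psi(z)\,dz$ has total mass one and the required moments.

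For $j\le k$ we have $|p_j(x)|\le(1+2|x|)^k$ on $\mathbb R$ and $|p_j|\le1$ on $[-1,1]$. Since $(\mathbb E|g|^k)^{1/k}\le\sqrt k\le\mu$, each expectation in $\psi$ has absolute value at most $(5\mu)^k$. Therefore
$$\varepsilon\sup|\psi|\le\varepsilon(k+1)^2(5\mu)^k\le\varepsilon(20\mu)^k\le M^{-0.3}. \tag{2}$$

The density of $\nu$ is at least $1/5$ on $[-1,1]$, so $\tilde\nu$ has a positive density. The distribution functions $F$ of $\nu$ and $\widetilde F$ of $\tilde\nu$ agree outside $[-1,1]$ and differ by at most $2M^{-0.3}$ inside. Put $\chi=\widetilde F^{-1}\circ F$. This map sends $\nu$ to $\tilde\nu$, preserves $[-1,1]$ and is the identity elsewhere. For $z\in[-1,1]$,
$$\tfrac15|\chi(z)-z|\le|F(\chi(z))-F(z)|=|F(\chi(z))-\widetilde F(\chi(z))|\le2M^{-0.3}.$$
Finally, $10M^{-0.3}\le M^{-1/4}$ for large $M$. ∎

### A.2 Proof of Lemma 5.2

Let $q$ be the density of $\tilde\nu$ relative to $\mathcal N(0,1)$. Given $y$, the input $X^{\rm ref}$ has density $R_{u_y}$ relative to $\mathcal D_0$, where $R_u(X)=\prod_i q(\langle u,x_i\rangle)$.

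Expand $q$ in the orthonormal Hermite polynomials $H_j$. By Lemma 5.1,
$$q=1+\sum_{j>k}q_jH_j,\qquad q_j=\frac{\varepsilon\mu^j}{\sqrt{j!}}-\varepsilon\int\psi H_j .$$
Parseval's identity and (2) give $\sum_j(\varepsilon\int\psi H_j)^2\le10M^{-0.6}\le1/10$. So the series $\kappa(\rho)=\sum_{j>k}q_j^2\rho^j$ satisfies
$$|\kappa(\rho)|\le(\mu^2|\rho|)^{k+1}\ \text{ if }\mu^2|\rho|\le1,\qquad\quad 1+\kappa(1)\le e^{\mu^2}.$$

For unit vectors $u,u'$ and a standard Gaussian $\xi$, we have $\mathbb E\,H_i(\langle u,\xi\rangle)H_j(\langle u',\xi\rangle)=\mathbf 1_{i=j}\langle u,u'\rangle^j$. Thus
$$\mathcal K(u,u'):=\mathbb E_{\mathcal D_0}(R_u-1)(R_{u'}-1)=\big(1+\kappa(\langle u,u'\rangle)\big)^M-1 .$$

Condition 4.1 gives $M\le d^{1/3}$ and $\mu^2\le d^{1/150}$. If $|\langle u,u'\rangle|\le d^{-1/4}$, it follows that
$$|\mathcal K(u,u')|\le2d^{1/3-0.24(k+1)}\le\tfrac12d^{-k/5}.$$
In all cases $|\mathcal K|\le e^{M\mu^2}\le\exp(d^{0.34})$. For uniform $u'$, the event $|\langle u,u'\rangle|>d^{-1/4}$ has probability at most $2e^{-\sqrt d/2}$. Since $k\le\log d$, we obtain $\mathbb E_{u'}|\mathcal K(u,u')|\le d^{-k/5}$ for every $u$.

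Let $\mathcal T$ map $\phi\in L^2(\mathcal D_0)$ to the function $u\mapsto\mathbb E_{\mathcal D_0}[\phi\,(R_u-1)]$ on the sphere. The operator $\mathcal T\mathcal T^*$ has kernel $\mathcal K$, so the Schur test gives $\|\mathcal T\|^2\le d^{-k/5}$. Applying this to each coordinate of $\Psi$ yields $\mathbb E_u\|\mathcal T\Psi(u)\|^2\le K^2d^{-k/5}$.

Now
$$\mathbb E_{\mathcal D}\,y\Psi(X^{\rm ref})=\tfrac12\big(\mathcal T\Psi(u_+)-\mathcal T\Psi(u_-)\big),$$
and each of $u_\pm$ is uniform on the sphere. The sample average deviates from this mean by at most $K/\sqrt N$ in root mean square. The triangle inequality completes the proof. ∎

### A.3 Proof of Lemma 5.3

Let $z=yf_t(\widetilde X^t)$. Since $\ell$ is strictly decreasing, $\widetilde X^t$ minimizes the margin over $B(X,\tau_t)$. Hence $z\le yf_t(X^{\rm ref})$. Since $\ell'$ is increasing and $\ell'(0)=-1/2$, we have $z\ell'(z)\ge-z/2$. By linearity of $f$ in $w$,
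$$\langle g_t,w_t\rangle=\widehat{\mathbb E}\,z\ell'(z)\ge-\tfrac12\widehat{\mathbb E}\,yf_t(X^{\rm ref})=-\tfrac12\langle w_t,\Gamma(\theta_t)\rangle .\qquad∎$$

### A.4 Proof of Theorem 4.2

Condition on the network and its initialization. Let
$$\gamma=\sup_{0\le s\le1}\big(\|\Gamma(s\theta_0)\|+\|\nabla\Gamma(s\theta_0)\|\big).$$
Every $C^1$ curve $\phi$ on $[0,1]$ satisfies $\sup\|\phi\|\le\int_0^1(\|\phi\|+\|\phi'\|)$. Since $\|\theta_0\|\le K$,
$$\gamma\le\int_0^1\big(\|\Gamma\|+(1+K)\|\nabla\Gamma\|+K\|\nabla^2\Gamma\|\big)(s\theta_0)\,ds .$$
Apply Lemma 5.2 to $\Psi=\nabla_\theta^j\Phi_{s\theta_0}$ for $j=0,1,2$. Both $d^{-k/10}$ and $N^{-1/2}$ are at most $K^{-16}$, so $\mathbb E\gamma\le8K^{-14}$. By Markov's inequality, with probability at least $1-2/K$,
$$\gamma\le K^{-12}\qquad\text{and}\qquad\widehat{\mathbb E}\,G\le K^2 .$$

On this event we prove statements 1 and 2 by induction. They hold at time $0$. Suppose they hold at all times $s\le t$, where $t<T$. We will use
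$$\eta\sum_{s\le t}(1-\eta\lambda)^{t-s}\le\min\{\eta T,1/\lambda\}\le K. \tag{3}$$

*The backbone.* Its gradient at time $s$ has norm at most $\|w_s\|\,\widehat{\mathbb E}G\le K^{-8}$. Unrolling the update and applying (3) gives statement 2 at time $t+1$.

*The readout.* Taylor expansion around $(1-\eta\lambda)^s\theta_0$ gives
$$\|\Gamma(\theta_s)\|\le\gamma+\tfrac12K^2K^{-14}\le2K^{-12}.$$
By Lemma 5.3 and $\|g_s\|\le K^2$,
$$\|w_{s+1}\|^2\le(1-\eta\lambda)\|w_s\|^2+\eta\|w_s\|\|\Gamma(\theta_s)\|+\eta^2K^4\le(1-\eta\lambda)\|w_s\|^2+3\eta K^{-22}.$$
By (3), $\|w_{t+1}\|^2\le K^{-22}+3K^{-21}\le K^{-20}$. This closes the induction.

Finally, $|f_t(\widetilde X)|\le K^{-10}G(X)$ on $B(X,\tau)$, and $\ell$ is $1$-Lipschitz. This gives statement 3. ∎

## B. Robust Learning with Warm-up

### B.1 Proof of Lemma 5.4

Before the attack, the coordinates of Section 5.3 are $z_i=s_i+g_i/m$ and $\zeta_i=s_i+g_i'/m$. Here $g_i,g_i'$ are independent standard Gaussians, independent of the $s_i$. Let $\mathcal G$ be the event
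$$\Big|M^{-1/2}\sum_is_i-1\Big|\le\frac1L,\qquad \max_i\max\{|g_i|,|g_i'|\}\le mL^{-5/4}.$$
Since $m\ge L^2/\sqrt2$, Chernoff and Gaussian tail bounds give $\mathbb P(\mathcal G^c)=M^{-\omega(1)}$.

Under any attack, $Z$ and $Q$ have second moments $M^{O(1)}$. By Cauchy–Schwarz, an event of probability $M^{-\omega(1)}$ contributes $M^{-\omega(1)}$ to $A_V$ and $A_P$. Because $V\le5L$, this is negligible against every bound in the lemma. It therefore suffices to bound $Z$ and $Q$ outside such an event and to use
$$\tfrac12e^{-x}\le\sigma(-x)\le e^{-x}\qquad(x\ge0).$$

**Bounds for every attack.** On $\mathcal G$, write $\tilde z_i=s_i+e_i$ and $\tilde\zeta_i=s_i+e_i'$. Then $|e_i|,|e_i'|\le r+L^{-5/4}\le0.01$. Let $S=\sum_i\alpha_is_i$ be the attention mass on the signal patches.

The covariance $\mathrm{Cov}_\alpha(s,e)$ equals $S(1-S)$ times the difference between the $\alpha$-averages of $e$ over signal patches and over noise patches. The same holds for $e'$. Hence
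$$|Z-S|\le0.01,\qquad |Q|\le1,\qquad Q\ge0.96\,S(1-S)-10^{-4}. \tag{4}$$

Comparing the logits of the two kinds of patches gives
$$\log\frac S{1-S}\ge P\big(1-2r-2L^{-5/4}\big)-\frac L2-o(1)\ge\min\{\Lambda,2\}-o(1). \tag{5}$$
For the last step, the middle expression increases with $P$, and $\Lambda\le2$ implies $P\le0.51L$.

**Part (a).** Since $\sigma(2)>0.88$, (4) and (5) give $0.85\le Z\le1.01$. Together with $|Q|\le1$, this proves the claim.

**Part (b).** As $V>0$, an optimal attack minimizes $Z$. One admissible attack moves every signal patch by $-rma$ and every noise patch by $rma$. It achieves $Z=\sigma(\Lambda)+o(1)$. With (4) and (5), the optimal attack therefore satisfies
$$\sigma(\Lambda)-0.011\le Z\le\sigma(\Lambda)+o(1),\qquad 0.118\le S\le0.892 .$$
It follows that $0.1\le Z\le0.89$ and $Q\ge0.09\ge Z/10$. If $\Lambda\le-1$, then $Z\le\sigma(-1)+o(1)\le0.27$. These bounds prove the claim.

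**Part (c).** Mark unattacked quantities with $\circ$. On $\mathcal G$, the log-odds of $S^\circ$ equal $P-L/2+o(1)$, so $\varepsilon/2\le S^\circ\le0.51$. Since $P\ge0$, no patch has more than $1+o(1)$ times the weight of any signal patch. Hence
$$\sum_i(\alpha_i^\circ)^2\le\max_i\alpha_i^\circ\le(1+o(1))\,S^\circ/\sqrt M\le3(S^\circ)^2 .$$
These bounds use only the part of $\mathcal G$ that concerns $(s,g)$.

With $\bar z=\sum_i\alpha^\circ_iz_i$, we have
$$Z^\circ=S^\circ+\frac1m\sum_i\alpha_i^\circ g_i',\qquad Q^\circ=(1+o(1))S^\circ(1-S^\circ)+\frac1m\sum_i\alpha_i^\circ(z_i-\bar z)g_i' .$$
Given $(s,g)$, the last term of each expression is a centered Gaussian with standard deviation $O(S^\circ/m)$. Its absolute value exceeds $S^\circ/L$ with probability at most $2e^{-cL^2}=M^{-\omega(1)}$.

An attack multiplies each softmax weight by a factor in $[e^{-2Pr},e^{2Pr}]$. This is the ratio bound also used by Zhang et al. (2026). For $r\le1/M$, the attack thus changes $Z$ and $Q$ by $O(L/M)=o(S^\circ)$. So
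$$Z=(1+o(1))S^\circ,\qquad Q=(1+o(1))S^\circ(1-S^\circ).$$
In particular $\varepsilon/3\le Z\le1$ and $Q\ge Z/10$, which proves the claim. ∎

### B.2 Update Rules in Case 1

Let $J$ be the reflection that exchanges $u_+$ and $u_-$. The law $\mathcal D$ is invariant under $(X,y)\mapsto(JX,-y)$ and under every orthogonal map $O$ fixing $u_\pm$. With isotropic tie-breaking, the update therefore commutes with $(w,\theta)\mapsto(-Jw,J\theta)$ and with $(w,\theta)\mapsto(Ow,O\theta)$. The common fixed points of these maps are the pairs with $w\in\mathbb Rb$ and $\theta\in\mathbb Ra$. The iterates start at zero, so they keep this form.

Put $h=\eta m^2\le M^{-4}$ and $r_t=\tau_t/m\le0.008$. Differentiating (1) gives
$$V_{t+1}=(1-\eta\lambda)V_t+hA_{V,t},\qquad P_{t+1}=(1-\eta\lambda)P_t+hV_tA_{P,t}. \tag{6}$$
Since $T_w=\lceil M^3/h\rceil$, we have $2hT_w\le3M^3$ and $0\le r_{t+1}-r_t\le h/M^3$.

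Suppose that Lemma 5.4 applies at all steps up to some $t<2T_w$. Then $0\le P_t\le30LM^3$. As $\eta\lambda\le hM^{-8}$,
$$V_{t+1}-V_t=hA_{V,t}-\delta_t,\qquad P_{t+1}-P_t=hV_tA_{P,t}-\delta_t',\qquad 0\le\delta_t,\delta'_t\le hM^{-4}. \tag{7}$$
In cases (b) and (c), we have $0<V_{t+1}\le V_t+hA_{V,t}$ and $A_{V,t}\le11A_{P,t}$. Hence
$$V_{t+1}^2-V_t^2\le22(P_{t+1}-P_t)+26hM^{-4}. \tag{8}$$

### B.3 Stage I: Attention Finds the Signal

Let $T_1$ be the first time with $\Lambda_t\ge0$. Consider $t\le\min\{T_1,M/h\}$, so that $r_t\le M^{-2}$.

By induction, case (c) applies at every step before $t$. Indeed, (6) preserves $V,P\ge0$, and summing (8) gives $V_t^2\le22P_t+1\le12L$.

At these steps $A_V\ge c\varepsilon e^{-\sqrt{12L}}\ge M^{-0.6}$. By (7), $V$ increases by at least $hM^{-0.6}/2$ per step. Since $V_t\le\sqrt{12L}$, we get $ht\le M^{0.7}$, and hence $T_1\le M/h$.

Moreover, $L/2\le P_{T_1}\le2hT_1V_{T_1}\le2MV_{T_1}$. Therefore
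$$\Lambda_{T_1}\ge0,\qquad 1/M\le V_{T_1}\le\sqrt{12L}.$$

### B.4 Stage II: Attention Keeps Pace with the Budget

We prove by induction on $t\in[T_1,2T_w]$ that
$$\Lambda_t\ge-2\qquad\text{and}\qquad 1/M\le V_t\le5L. \tag{9}$$
Assume (9) up to time $t<2T_w$. Then case (a) or (b) applies at each step from $T_1$ to $t$.

**Claim 1: $\Lambda_{t+1}\ge-2$.** We have
$$\Lambda_{t+1}-\Lambda_t=(1-2r_{t+1})(P_{t+1}-P_t)-2P_t(r_{t+1}-r_t).$$
This is always $O(hL)=o(1)$, which settles the case $\Lambda_t>-1$.

If $\Lambda_t\in[-2,-1]$, then $P_t\le L$. Case (b) and (9) give $V_tA_{P,t}\ge cM^{-1}M^{-1.35}$. Hence
$$\Lambda_{t+1}-\Lambda_t\ge h\big(\tfrac c2M^{-2.35}-M^{-4}-2LM^{-3}\big)>0 .$$

**Claim 2: $V_{t+1}\ge1/M$.** By (7) and the lower bound on $A_V$,
$$V_{t+1}-V_t\ge\tfrac c2he^{-1.01V_t}\ \text{ if }V_t\le3L,\qquad V_{t+1}\ge3L-1\ \text{ otherwise}. \tag{10}$$

**Claim 3: $V_{t+1}\le5L$.** One step raises $V$ by at most $2h$. We may therefore assume that $V$ first reaches $4L$ at some time $T_2\le t$. The terms $\delta_s$ sum to at most $3/M$, so $V_s\ge4L-1$ for $T_2\le s\le t$.

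Consider the potential $U_s=V_s^2-22\min\{P_s,L\}$ on this interval.

- In case (b), both $P_s$ and $P_{s+1}$ are below $L$. By (8), $U_{s+1}-U_s\le26hM^{-4}$.
- In case (a), $A_{V,s}$ and $|A_{P,s}|$ are $O(M^{-3.4})$. By (7), $U_{s+1}-U_s\le O(hLM^{-3.4})$.

There are at most $3M^3/h$ steps, so $U_{t+1}\le U_{T_2}+o(1)$. Consequently
$$V_{t+1}^2\le(4L+1)^2+22L+1<25L^2 .$$
This completes the proof of (9).

### B.5 Robust Test Loss in Case 1

By (10), while $V_t\le2L$ in Stage II, it increases by at least $\frac c2hM^{-2.02}$ per step. It therefore exceeds $2L$ before time $(M+M^{2.1})/h<T_w$. Again by (10), it stays above $2L$ afterwards.

For $t\in[T_w,2T_w]$ we have $\tau_t=\tau$ and $\Lambda_t\ge-2$. On $\mathcal G$, (4) and (5) show that every attack of radius $\tau$ has $Z\ge0.1$. Its margin is then at least $0.2L$. The complement of $\mathcal G$ contributes $M^{-\omega(1)}$ to the loss, because $\ell(z)\le1+|z|$. Thus
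$$\mathcal L^{\rm rob}(f_t)\le M^{-1/5}+M^{-\omega(1)}. \tag{11}$$
This proves Case 1 of Theorem 4.3. ∎

### B.6 Robust Test Loss in Case 2

Write $\phi=(w,\theta)$. Let $\hat\phi_t$ be the iterates of Case 2, and let $\phi_t$ be those of Case 1 with the same $\eta$, $\lambda$ and budgets. The bounds above give $\|\phi_t\|\le M^4-1$. On the ball $\|\phi\|\le M^4$, let $F_\rho$ and $\widehat F_\rho$ be the population and empirical robust losses at radius $\rho\in[0,\tau]$.

**Concentration.** The robust loss of one sample, its Lipschitz constant in $(\phi,\rho)$, and the gradient at any attacked input are bounded by a fixed polynomial in $M$ and $\|X\|$. We use the standard bracketing bound for Lipschitz classes (van der Vaart, 1998, Example 19.7 and Corollary 19.35). It says that the expected uniform deviation of a sample mean is at most $N^{-1/2}$ times a polynomial in the dimension, the diameter of the parameter set and the $L^2$ norm of this envelope.

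By Markov's inequality, there is an absolute constant $C$ such that, for large $C_0$, the following hold with probability at least $1-1/d$:

- $\Delta:=\sup_{\phi,\rho}|\widehat F_\rho(\phi)-F_\rho(\phi)|\le d^C/\sqrt N$.
- The averaged gradients and the Lipschitz constant of $F_\tau$ are at most $d^C$.
- The tensor $\widehat{\mathbb E}\sum_ix_i^{\otimes4}$ is within $1$ of its mean. Hence $\widehat{\mathbb E}\sum_i\langle e,x_i\rangle^4=O(M\mu^4)$ for all $\|e\|\le1$.

**Dimension-free weak convexity.** Fix an attacked input. The second derivative of $f$ in a unit direction $(e_1,e_2)$ is
$$2\,\mathrm{Cov}_\alpha\big(\langle e_1,\tilde x\rangle,\langle e_2,\tilde x\rangle\big)+\sum_i\alpha_i\langle w,\tilde x_i-\bar x\rangle\langle e_2,\tilde x_i-\bar x\rangle^2,\qquad \bar x=\sum_i\alpha_i\tilde x_i .$$
Its absolute value is at most
$$O(M^4)\sum_i\big(1+\langle e_1,\tilde x_i\rangle^4+\langle e_2,\tilde x_i\rangle^4+\langle M^{-4}w,\tilde x_i\rangle^4\big).$$
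The empirical and population averages of this bound are $O(M^5\mu^4)\le M^6$.

Let $\hat v_t$ and $v_t$ be the averaged gradients used by the two runs. Keep the attacks of step $t$ fixed, and use $\ell''\ge0$ and $|\ell'|\le1$. Taylor's theorem gives, for $\phi$ and $\hat\phi_t$ in the ball,
$$\widehat F_{\tau_t}(\phi)\ge\widehat F_{\tau_t}(\hat\phi_t)+\langle\hat v_t,\phi-\hat\phi_t\rangle-\tfrac12M^6\|\phi-\hat\phi_t\|^2 .$$
The same inequality holds for $F_{\tau_t}$, $\phi_t$ and $v_t$.

**Comparison of the runs.** Let $D_t=\|\hat\phi_t-\phi_t\|$. Evaluate each inequality at the other run's iterate and add the two. This gives
$$\langle\hat v_t-v_t,\hat\phi_t-\phi_t\rangle\ge-M^6D_t^2-2\Delta .$$
Hence, as long as $D_t\le1$,
$$D_{t+1}^2\le(1+2\eta M^6)D_t^2+4\eta\Delta+4\eta^2d^{2C}.$$
Since $2\eta T_w\le M^3$, induction gives, for all $t\le2T_w$,
$$D_t^2\le e^{2M^9}\big(D_0^2+4M^3(\Delta+\eta d^{2C})\big)\le d^{-2C-2}.$$
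The last step holds for large $C_0$, by the choice of $R$. Thus $F_\tau(\hat\phi_t)\le F_\tau(\phi_t)+1/d$, and (11) proves Case 2. ∎

## C. Proof of Theorem 4.4

Let $j$ be the smallest even integer with $j\ge2\log M/\log\mu$, so that $j=O(k)$. Take the fixed features
$$\Phi(X)=\frac1M\sum_ix_i^{\otimes j}.$$
Gaussian moment bounds show that this network has size at most $K=d^j$. Put $w^*=u_+^{\otimes j}-u_-^{\otimes j}$, which has $\|w^*\|^2=2$.

With probability $1-M^{-\omega(1)}$, an input has at least $\varepsilon M/2$ signal patches and satisfies $|\langle u_\pm,\xi_i\rangle|\le L\le\sqrt\mu$ for all $i$. Recall that $j$ is even and $\tau\le\sqrt\mu$. On this event, every attack leaves $w^*$ a margin of at least
$$\frac\varepsilon2(\mu-2\sqrt\mu)^j-(2\sqrt\mu)^j\ \ge\ \frac\varepsilon2\mu^{j/3}-1\ \ge\ \frac12M^{1/6}-1 .$$
The worst-case margin has second moment at most $(C\mu)^{2j}=M^{O(1)}$. By Cauchy–Schwarz, $\mathcal L^{\rm rob}(w^*)=M^{-\omega(1)}$.

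The robust loss is convex in $w$, and Algorithm 1 is the subgradient method with subgradients of norm at most $K$. Therefore
$$\|w_{t+1}-w^*\|^2\le\|w_t-w^*\|^2-2\eta\big(\mathcal L^{\rm rob}(w_t)-\mathcal L^{\rm rob}(w^*)\big)+\eta^2K^2 .$$
Summing over $t<T$ gives
$$\min_{t<T}\mathcal L^{\rm rob}(w_t)\le\mathcal L^{\rm rob}(w^*)+\frac1{\eta T}+\frac{\eta K^2}2\le\frac1M .\qquad∎$$
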